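# TIMELOCK: A Nearly Tight Round Lower Bound for Black-Box Multi-core Diffusion ODE Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-core diffusion accelerators try to return the latent that a sequential sampler would produce from the same seed, using fewer rounds of denoiser calls. If the denoiser is $L$-Lipschitz, the dimension $d$ is polynomial in $L$ and the final noise level is fixed, Picard iteration does this in $O(L)$ rounds. We prove that this is nearly optimal. For every $\delta>0$ we construct data distributions on which every black-box solver needs $L^{1-\delta}$ rounds to come within Euclidean distance one of the sequential output on a random seed. The reference may be the exact probability flow or DDIM with at least $d^3$ steps. For any fixed integer $p\ge2$, the solver may make $\exp(L^p)$ calls to the true denoiser, with round-off $\exp(-L^p)$, and may spend them on training. On our family, a tailored single-core solver attains the lower bound exactly, so extra cores save no rounds. Yet an accurate *fresh* sample needs no calls at all. A variant without the Lipschitz guarantee keeps the latent RMSE close to that of the all-zero output for polynomially many rounds.

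## 1. Introduction

Diffusion models generate data by integrating an ordinary differential equation (ODE) from noise, with one denoiser call per step [4, 5]. ParaDiGMS [2], SRDS [3] and CHORDS [1] shorten this process by running several calls at once. CHORDS reports speedups of $2.1\times$ to $2.9\times$ on four to eight cores. It measures fidelity by the root mean square error (RMSE) between its latent and the sequential solver's latent for the same seed.

These methods are meant to work for any diffusion model and to improve as cores are added. How far can that go? Lower bounds for arbitrary vector fields do not answer the question, because a diffusion drift is very special. It is a gradient, and its values at all times come from one data distribution, so a single call can carry global information. The polynomial round lower bounds of Kou and Wang [6] avoid this difficulty by replacing the score with an approximation that hides information away from typical points.

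We work with the true denoiser, accurate at every query point. Our tool is a *timed lock*: a distribution whose secret bit becomes visible within a very short range of noise levels, although its denoiser is not very steep. We chain such locks with a perturbation that barely changes any probability. The perturbation nevertheless changes which seed is sent to which sample, and it forces the ODE to perform a long sequence of dependent table lookups.

Our contributions are as follows. All of them concern the finite-precision black-box model of Section 2.1, with the exact flow or finely discretized DDIM as the reference.

- **Nearly tight round complexity.** For $L$-Lipschitz denoisers in polynomial dimension, matching the sequential output takes $L^{1-\delta}$ rounds in the worst case. No rectification scheme improves the exponent of Picard iteration.
- **No speedup.** On the hard family, one core and $\exp(L^p)$ cores need exactly the same number of rounds.
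- **Reproducing a sample is harder than drawing one.** Every member of the family is within a factor $1\pm L^{-p}$ of one known distribution.
- **The error can be macroscopic.** Without the Lipschitz guarantee, a solver that is one round short has latent RMSE at least $1-\gamma$ on data with coordinates $\pm1$. Here $\gamma>0$ is any constant, and the final noise level is at most $\gamma/4$.

## 2. The Round Complexity of Multi-core Diffusion Solvers

Let $\mu$ be a distribution on $\{\pm1\}^d$. We use the inverse noise level $u=1/\sigma$ as time. The rescaled noisy sample is $Y_u=uX+G$, where $X\sim\mu$ and $G\sim\mathcal N(0,I)$ are independent.

Write $\mu_\theta(x)\propto e^{\langle\theta,x\rangle}\mu(x)$, and let $m(\theta)$ be the mean of $\mu_\theta$. The posterior of $X$ given $Y_u=y$ is $\mu_{uy}$, so $m(uy)$ is the exact denoiser.

Fix a final time $U\ge2$. The sequential sampler with seed $z\sim\mathcal N(0,I)$ is

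$$y'(u)=m\big(\bar u\,y(\bar u)\big),\qquad y(0)=z,\qquad x(z)=y(U)/U.\tag{1}$$

When $\bar u$ is $u$ rounded down to a multiple of $U/N$, this is $N$-step DDIM. When $\bar u=u$, which we denote by $N=\infty$, it is the probability-flow ODE.

**Definition 2.1 (Smoothness).** The distribution $\mu$ is *$L$-smooth* if $\nabla m(\theta)=\operatorname{Cov}(\mu_\theta)\preceq LI$ for all $\theta$.

For $L\ge1$, the usual score is then $LU^4$-Lipschitz at every noise level $\sigma\ge1/U$.

### 2.1 Our Framework

**Framework 2.2 (Multi-core solver with budget $Q$).** A solver is a randomized algorithm with unlimited computation that accesses $\mu$ as follows.

1. *Oracle.* A query $\theta\in\mathbb R^d$ returns $m(\theta)$ plus independent round-off noise, uniform on $[-1/Q,1/Q]^d$.
2. *Training.* Before the seed is drawn, the solver may make adaptive queries and draw independent samples from $\mu$. No rounds are charged.
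3. *Generation.* The solver receives $z$. In each round it submits a batch of queries, one per core, chosen from everything seen so far. After $R$ rounds it outputs $\hat x$.
4. *Budget.* It uses at most $Q$ queries and samples in total.

The framework contains ParaDiGMS, SRDS and every initialization sequence of CHORDS. It also contains distilled students that learn from denoiser calls and data, which is the case $R=0$.

The following upper bound is the classical Picard estimate.

**Proposition 2.3.** Let $\mu$ be $L$-smooth and $N<\infty$. Picard iteration on $N$ cores achieves, in $R$ rounds,

$$\|\hat x-x(z)\|_2\le\sqrt d\left(\frac{(LU^2/2)^R}{R!}+\frac{e^{LU^2/2}}{Q}\right).$$

If $U$ is fixed, $d=L^{O(1)}$ and $Q\ge\exp(L^2)$, then $O(L)$ rounds give error $e^{-L}$ whenever $N\le e^{O(L)}$. The same holds for $N=\infty$ on $e^{O(L)}$ cores, for every seed with $\|z\|_\infty\le L$.

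### 2.2 Main Results

**Theorem 2.4 (Round lower bound).** Fix $\delta\in(0,1)$, an integer $p\ge2$, and $U\ge2$. There is a constant $C$ with the following property. Let $L$ be a sufficiently large integer, and put

$$M=\lceil L^{1-\delta}\rceil,\qquad Q=\exp(L^p).$$

There are a dimension $d\le L^C$, a distribution $\nu$, and a finite family $(\mu_F)$ on $\{\pm1\}^d$ such that, for every $N\in[d^3,\infty]$:

1. *(Smoothness)* Every $\mu_F$ is $L$-smooth.
2. *(Sampling is free)* Every $\mu_F$ satisfies $(1-L^{-p})\nu\le\mu_F\le(1+L^{-p})\nu$.
3. *(Many cores need $M$ rounds)* For uniformly random $F$, every solver with budget $Q$ and at most $M-1$ rounds has $\Pr[\|\hat x-x(z)\|_2\le1]\le1/L$.
4. *(One core suffices)* One solver, with no training and $M$ sequential queries, has $\Pr[\|\hat x-x(z)\|_2\le e^{-L}]\ge1-1/L$ for every $F$.

By averaging, item 3 gives for each solver one distribution on which it fails with probability at least $1-1/L$. Together with Proposition 2.3, this places the worst-case number of rounds between $L^{1-\delta}$ and $O(L)$.

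Euclidean error one is a small RMSE in high dimension. The next theorem gives a large one.

**Theorem 2.5 (Large latent RMSE).** Fix also $\gamma\in(0,1)$, and suppose $U\ge4/\gamma$. There is a family, again with $d\le L^{O(1)}$, that satisfies items 2 and 4. For this family, every solver as in item 3 has

$$\Pr\big[\|\hat x-x(z)\|_2/\sqrt d\le1-\gamma\big]\le1/L.$$

This family is not claimed to be $L$-smooth.

The all-zero output has RMSE about $\sqrt{1+U^{-2}}\le1+\gamma$. Thus a streaming solver cannot show a useful preview on this family until round $M=d^{\Omega(1)}$, when the exact answer becomes available up to $e^{-L}$.

## 3. Instantiating the Hard Family

Constants below may depend on $\delta,p,U,\gamma$, and $L$ is always sufficiently large.

### 3.1 Timed Locks

**Definition 3.1 (Lock).** A *lock* is a subgroup $\mathcal C$ of $\{\pm1\}^n$ with a surjective homomorphism $\chi:\mathcal C\to\{\pm1\}$, its *secret*. It carries the uniform distribution.

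Under the tilt by $\theta$, let $\beta$ be the mean of $\chi$ and $\lambda$ its log-odds. Let $m_\pm$ be the mean of $x$ given $\chi=\pm1$. The lock has *width* $D$ if, for all $\theta$,

$$\|m_+-m_-\|_1\le2D,\qquad \operatorname{Cov}(x\mid\chi=\pm1)\preceq4DI.$$

Since $\nabla\lambda=m_+-m_-$ has entries in $[-2,2]$, width $D$ implies

$$\|\nabla\lambda\|_1\le2D,\qquad\|\nabla\lambda\|_2^2\le4D,\qquad\operatorname{Cov}(x)\preceq5DI.\tag{2}$$

We measure uncertainty about the secret by

$$Z(u)=\mathbb E\sqrt{1-\beta(uY_u)^2},\qquad\omega(u)=\mathbb E\big[1-|\beta(uY_u)|\big]\le Z(u).$$

The decoder $\operatorname{sign}\lambda$ errs with probability $\omega/2$.

Two operations build new locks. The operation $\mathrm{REP}_r$ takes $r$ words constrained to share one secret. The operation $\mathrm{XOR}_\ell$ takes $\ell$ independent words, and its secret is the product of theirs.

**Lemma 3.2 (Timed locks).** Fix integers $A,c\ge1$. There are times $0<u_0<\dots<u_{M+1}\le2/\sqrt A$ and locks $\mathcal L_0,\dots,\mathcal L_M$, of length $L^{O(1)}$ and width at most $L/20$, such that:

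- *(Sealed)* $\mathcal L_j$ is $\mathrm{XOR}_\ell$ of a lock with $\ell\,\omega(u)\ge L^c$ for all $u\le u_j$.
- *(Open)* $\mathcal L_j$ has $Z(u)\le L^{-c}$ for all $u\ge u_{j+1}$.

Repetition makes uncertainty fall $r$ times faster and multiplies the width by $r$. XOR then moves the fall to a chosen time at almost no cost in width. Each application of the pair splits one time window into about $r/\log r$ windows, which gives the exponent $1-\delta$.

### 3.2 Chaining the Locks

**Parameters.** Put $P=L^{2p+4}$ and

$$\kappa=L^{p+1},\quad B=P^2,\quad k=P^6,\quad g=2P^{20}+1,\quad\varepsilon=P^{-5},\quad\eta=P^{-1/2}.$$

Apply Lemma 3.2 with $L^c=P^{40}$. For Theorem 2.4 take $A=1$. For Theorem 2.5, $A$ is a large constant chosen in Appendix A.4.

**Cells and addresses.** There are blocks $j=0,\dots,M$, each made of $k$ cells. A *cell* of block $j$ consists of $g$ words of $\mathcal L_j$, and its *bit* is the majority of their secrets. Let $\nu^\circ$ be the distribution under which all these words are independent and uniform.

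Let $b_j\in\{\pm1\}^k$ list the cell bits of block $j$. Split them into $\kappa$ equal groups. The *address* $a_j=a(b_j)\in\{\pm1\}^\kappa$ lists the products over the groups.

**Hidden tables.** The index $F$ consists of tables $F_1,\dots,F_M:\{\pm1\}^\kappa\to\{\pm1\}^k$. Each value $F_j(a)$ is called a *row*. Let $W(c,b)=\prod_{i=1}^k(1+\varepsilon c_ib_i)$, and let $\widetilde W$ be $W$ clipped to $[e^{-\eta},e^\eta]$. Define

$$\mu_F\propto w_F\,\nu,\qquad w_F=\prod_{j=1}^M\widetilde W\big(F_j(a_{j-1}),b_j\big).\tag{3}$$

For Theorem 2.4, $\nu=\nu^\circ$.

The bias $\varepsilon$ has two effects. Because $k\varepsilon^2\ll1$, it barely changes the distribution. Because $k\varepsilon\gg\kappa$, it changes the outcome of many cells for a fixed seed.

**Readout.** Theorem 2.5 also uses the following code.

**Lemma 3.3.** There are a constant $\alpha=\alpha(\gamma)>0$, a subgroup $H\subseteq\{\pm1\}^P$, and cosets $H_a$ indexed by $a\in\{\pm1\}^\kappa$, with two properties. Words from cosets with different indices have inner product at most $\gamma P/4$. On every coset, $\prod_{t\in S}x_t$ has mean zero whenever $1\le|S|\le\alpha P$.

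Let $d_0$ be the dimension of $\nu^\circ$. To obtain $\nu$, append $Ld_0$ independent uniform words of $H_{a_M}$ to a sample of $\nu^\circ$. Then define $\mu_F$ by (3).

### 3.3 What the Sampler Computes

For one cell, let $\operatorname{dec}(\theta)$ be the majority of the signs of its $g$ log-odds, with $\operatorname{sign}0=1$.

For $c\in\{-1,0,1\}$, reweight a single cell of block $j$ by $1+\varepsilon cb$, where $b$ is its bit. Run (1) for that distribution from a seed $z'$, with the same $N$, and put $T_j^c(z')=\operatorname{dec}(Uy(U))$. These maps do not depend on $F$.

Writing $z_{j,i}$ for the seed of cell $(j,i)$, define

$$c_0=0,\qquad b^\circ_{j,i}=T_j^{c_{j,i}}(z_{j,i}),\qquad a_j^\circ=a(b_j^\circ),\qquad c_{j+1}=F_{j+1}(a_j^\circ).\tag{4}$$

In the *decoupled trajectory* $y^\circ$, cell $(j,i)$ runs alone with bias $c_{j,i}$. Each readout word, if present, runs (1) for the uniform distribution on $H_{a_M^\circ}$.

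**Proposition 3.4 (Decoupling).** For every $F$, with probability $1-O(1/P)$ over $z$:

- (a) $\|y(U)-y^\circ(U)\|_2\le e^{-P}$.
- (b) If $\|\hat x-x(z)\|_2\le1$, then decoding the cells of $U^2\hat x$ gives $b^\circ$.
- (c) The posterior $(\mu_F)_{Uy(U)}$ gives mass at least $1-e^{-P}$ to $\{b=b^\circ\}$.

The sampler therefore performs $M$ dependent lookups. One core can follow them directly.

> **Algorithm 1: Single-core solver for the family**
>
> 1. Compute $b_0^\circ$ from $z$.
> 2. For $j=1,\dots,M$, read $c_j=F_j(a_{j-1}^\circ)$ with one query (Appendix A.5), and compute $b_j^\circ$ by (4).
> 3. Return $y^\circ(U)/U$.

## 4. Related Works and Discussions

**Parallel sampling for diffusion models.** The methods of [1, 2, 3] aim at the sequential output. Analyses based on Picard iteration give few rounds under smoothness assumptions [10, 11, 12]. Autospeculation samples a smoothed bounded distribution in $\widetilde O(\sqrt d)$ rounds without such assumptions [9], but does not reproduce the ODE output.

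**Lower bounds.** Xun and Price [7] prove that $\widetilde\Omega(\sqrt d)$ approximate score queries are needed in total. See [20, 21] for later work on total queries.

The closest result is that of Kou and Wang [6]. They prove $\widetilde\Omega(d^{1/3})$ rounds for near-isotropic mixtures with an $O(d)$-Lipschitz oracle, which is about $L^{1/3}$ in terms of the Lipschitz constant. They also prove $\Omega(d)$ rounds for exponentially ill-conditioned boxes. Their targets are products over blocks, and the sequential dependence is placed in the error of a mean-square accurate oracle.

We share their use of blocks that resolve at staggered noise levels, and the block-by-block exposure used in [6, 8]. In our construction the dependence lies in the data distribution itself, and the exponent of $L$ is nearly optimal. Their bounds apply to sampling and have a much better exponent in $d$. Ours apply where sampling is trivial.

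**Borrowed tools.** The repetition and XOR recursion, with its Bhattacharyya parameter $Z$, comes from Arıkan's channel polarization [13] and resembles Valiant's amplification [14]. The final counting step is pointer chasing [15]. The gap between sampling and solving is in the spirit of Håstad's permutations that are easy to compute but hard to invert in parallel [16]. The readout is Wyner's coset coding [17], combined with the Johnson bound. Lemma A.1 follows the density-tracking approach of [18].

**Distillation.** Consistency distillation [22] learns the map from seeds to samples, whereas distribution matching [23] only learns the law. On our family the second goal needs no training. The first is out of reach with $\exp(L^p)$ denoiser calls and samples.

**Scope.** These are worst-case results, and they do not conflict with measured speedups on 50-step image and video samplers. The exponent $C$ is large, and the DDIM statement requires $N\ge d^3$. The absence of speedup is relative to Algorithm 1, which knows the family and uses unlimited computation. The proof uses finite oracle precision. We do not determine the complexity of the whole $L$-smooth class when cores are few.

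## 5. Conclusion

In the worst case, a black-box solver needs nearly $L$ rounds to reproduce the output of an $L$-smooth diffusion sampler, even with exponentially many cores and exponentially accurate denoiser values. This cost can come entirely from matching the seed, since the same distributions can be sampled accurately without calling the denoiser.

## A. Proofs

### A.1 Proof of Proposition 2.3, and the Marginals of DDIM

Start from $y^{(0)}\equiv z$. In each round, query all grid points and integrate the answers. The error $e_R(u)=\sup_{v\le u}\|y^{(R)}(v)-y(v)\|_2$ satisfies

$$e_0\le U\sqrt d,\qquad e_{R+1}(u)\le U\sqrt d/Q+\int_0^uLv\,e_R(v)\,dv.$$

Iterating and dividing by $U$ gives the bound.

Along the exact flow, the drift has time derivative at most $L(\|z\|_2+2U\sqrt d)$ in norm. By Grönwall's inequality, $N$-step DDIM is within $U^2L(\|z\|_2+2U\sqrt d)e^{LU^2/2}/N$ of the flow. So a grid of size $e^{O(L)}$ handles $N=\infty$. ∎

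**Lemma A.1.** For any distribution on $\{\pm1\}^n$ and any $u\le U$, the density of $y(u)$ is at most $\exp(U^4n^2/N)$ times the density $f_u$ of $Y_u$.

*Proof.* For $N=\infty$ the laws agree, by the continuity equation.

Otherwise consider a step $\Phi(y)=y+t\,m(uy)$ with $0\le t\le U/N$. It is the gradient of a smooth strongly convex function, hence a diffeomorphism. Let $m$ and $V$ be the posterior mean and covariance at $y$. Jensen's inequality gives

$$\frac{f_{u+t}(\Phi(y))}{f_u(y)}=\mathbb E\Big[e^{t\langle y-uX,\,X-m\rangle-t^2\|X-m\|^2/2}\,\Big|\,Y_u=y\Big]\ge e^{-(tu+t^2/2)\operatorname{tr}V}.$$

Also $\det\nabla\Phi=\det(I+tuV)\ge\exp(tu\operatorname{tr}V-t^2u^2\|V\|_F^2/2)$, and $\|V\|_F\le\operatorname{tr}V\le n$.

Hence $\Phi$ pushes $f_u$ to a density at most $e^{t^2U^2n^2}f_{u+t}$. Multiply these factors over at most $N$ steps. ∎

### A.2 Proof of Lemma 3.2

**Step 1: for $r\ge2$, $\mathrm{XOR}_\ell\circ\mathrm{REP}_r$ turns width $D$ into width $rD$.**

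Let $s_1,\dots,s_\ell$ be independent nondegenerate signs. Their laws conditioned on product $+1$ and on product $-1$ can be coupled to differ in exactly one place. To see this, couple $s_\ell$ arbitrarily. If it differs, the remaining signs have the same conditional law, so copy them. If it agrees, use induction on $\ell$. Consequently,

$$\sum_i\Big|\mathbb E\big[s_i\mid\textstyle\prod s=1\big]-\mathbb E\big[s_i\mid\textstyle\prod s=-1\big]\Big|\le2.\tag{5}$$

Now condition on the product. If $s_i=1$ with conditional probability $\pi$, then

$$\operatorname{Cov}(s_i,s_j)=2\pi(1-\pi)\big(\mathbb E[s_j\mid s_i=1]-\mathbb E[s_j\mid s_i=-1]\big).$$

Applying (5) to the other $\ell-1$ signs bounds each absolute row sum of the covariance by $2$. Its operator norm is therefore at most $2$.

After $\mathrm{REP}_r$, the words are independent given the secret. The conditional covariance stays at most $4DI$. The mean difference $\Delta$ has $\|\Delta\|_1\le2rD$ and $\|\Delta\|_2^2\le4rD$.

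After $\mathrm{XOR}_\ell$, component $i$ has conditional mean $\text{const}+s_i\Delta_i/2$ given its secret $s_i$. By (5), the new mean difference has $\ell_1$ norm at most $2rD$. By the law of total variance, the new conditional covariance is at most $(4D+2rD)I\preceq4rDI$.

**Step 2: if $r$ is even and $Z(u)\ge1/4$, the repeated lock satisfies**

$$Z_{\rm rep}=Z^r,\qquad\omega_{\rm rep}\ge\frac{Z^r}{16\sqrt r}.\tag{6}$$

Let $f_\pm$ be the densities of $Y_u$ given the secret. Then $Z=\int\sqrt{f_+f_-}$, $\omega=\int\min(f_+,f_-)$ and $\lambda=\log(f_+/f_-)$. The first identity follows, for every value of $Z$.

Consider $\lambda$ under the density $\sqrt{f_+f_-}/Z$. It is symmetric, because multiplication by a word with secret $-1$ exchanges $f_+$ and $f_-$. Moreover $\mathbb E\cosh(\lambda/2)=1/Z\le4$, so $\mathbb E\lambda^2\le24$. Its characteristic function $\varphi$ is thus real, with $\varphi(t)\ge1-12t^2$.

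For independent copies $\lambda_i$,

$$\frac{\omega_{\rm rep}}{Z^r}=\mathbb E\,e^{-|\lambda_1+\dots+\lambda_r|/2}=\int\frac{2\,\varphi(t)^r}{\pi(1+4t^2)}\,dt.$$

The integrand is nonnegative. It is at least $1/(2\pi)$ for $|t|\le(24r)^{-1/2}$. Since $\pi\sqrt{24}<16$, this proves (6).

**Step 3: splitting a window.**

Both $Z$ and $\omega$ are continuous in $u$. They are nonincreasing by Jensen's inequality, since an earlier observation can be generated from a later one. Say that a lock *fits* $[v,v']$ if $Z(v)\ge1/2$ and $Z(v')\le1/4$.

For such a lock, put $\Theta=128\sqrt r$ and $q=\lfloor r/\log_2\Theta\rfloor$. Choose $v_0<\dots<v_q$ in $[v,v']$ with $Z(v_i)^r=2^{-r}\Theta^{-i}$. All these values of $Z$ are at least $1/4$.

For $i<q$, apply $\mathrm{XOR}_\ell\circ\mathrm{REP}_r$ with $\ell=\lceil16\sqrt r\,Z(v_i)^{-r}\rceil$. Under XOR the posterior means of the secrets multiply. Hence (6) gives

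$$Z_{\rm new}(v_i)\ge1-(1-\omega_{\rm rep}(v_i))^\ell\ge1-e^{-1}>1/2.$$

Since $\sqrt{1-\prod\beta_j^2}\le\sum\sqrt{1-\beta_j^2}$, we also have

$$Z_{\rm new}(v_{i+1})\le\ell Z(v_{i+1})^r\le32\sqrt r/\Theta=1/4.$$

So the new lock fits $[v_i,v_{i+1}]$. Its length has grown by a factor of at most $32r^{3/2}4^r$.

**Step 4: iteration.**

Begin with the two-word repetition code of length $A$. It has width $A$ and $Z(u)=e^{-Au^2/2}$, so it fits $[1/\sqrt A,2/\sqrt A]$.

Fix an even constant $r$ with $q\ge r^{1-\delta/3}$. Split $h$ times, where $h$ is the largest integer with $r^h\le L^{1-\delta/3}$. This gives $q^h\ge M+1$ windows with disjoint interiors. Their locks have width $Ar^h$ and polynomial length.

Keep $M+1$ of the windows. Let $u_0,\dots,u_M$ be their left endpoints, and let $u_{M+1}$ be the last right endpoint.

Finally, apply $\mathrm{XOR}_\ell\circ\mathrm{REP}_{r'}$ to each lock, with $r'$ even and $\ell=3^{r'}$. For $u\le u_j$, (6) gives $\ell\omega_{\rm rep}\ge(3/2)^{r'}/(16\sqrt{r'})$. For $u\ge u_{j+1}$, we have $Z_{\rm new}\le(3/4)^{r'}$.

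Some $r'=O(\log L)$ meets both requirements. The length remains polynomial, and the width is $Ar^hr'\le L/20$. ∎

### A.3 Proof of Lemma 3.3

Generate $H$ by $n_0=\lceil\gamma^2P/64\rceil$ independent uniform words. Choose independent uniform coset representatives.

By Hoeffding's inequality, the first property fails with probability at most $4^\kappa2^{n_0}e^{-\gamma^2P/32}=o(1)$.

A nonempty product of coordinates has mean zero on every coset unless it equals $1$ on all generators. The latter has probability $2^{-n_0}$. For small $\alpha$, a union bound over sets of size at most $\alpha P$ gives the second property. ∎

### A.4 Proof of Proposition 3.4

Since $M\eta\le L^{-p-1}$, we have $w_F\in[1/2,2]$. Moreover, for every $\theta$,

$$(1-L^{-p})\nu_\theta\le(\mu_F)_\theta\le(1+L^{-p})\nu_\theta.\tag{7}$$

Put $\theta(u)=uy(u)$. Write $\mathbb E^\circ$ for expectation under the product posterior $\nu^\circ_\theta$, which ignores the readout. Call a quantity *negligible* if its magnitude is at most $L^{O(1)}e^{-U^2P}$.

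**Step 1: controlling all times at once.**

Discard the event $\|z\|_\infty>L$, which has probability $o(1/P)$. On the remaining seeds, $\|\theta'(u)\|_\infty\le2L$.

By Lemma A.1 and (7), the law of $y(u)$ is at most four times the law of $Y_u$ under $\nu$. Let $\Gamma$ be $\Lambda$-Lipschitz in $\ell_\infty$, and let $I\subseteq[0,U]$ be an interval. A union bound over a grid of spacing $t/(2L\Lambda)$ gives, on the remaining seeds,

$$\Pr\big[\exists u\in I:\Gamma(\theta(u))>s+t\big]\le4\Big(1+\frac{2LU\Lambda}t\Big)\sup_{u\in I}\Pr_\nu[\Gamma(uY_u)>s].\tag{8}$$

The posterior mean of a function $f$ has $\Lambda\le d\|f\|_\infty$. The logarithm of a posterior probability has $\Lambda\le2d$.

**Step 2: the good event.**

We show that each of the following fails with probability $O(1/P)$ along the trajectory.

*(E1) For $u\le u_j$, every lock in block $j$ has $S:=\sum_i(1-|\beta_i|)\ge B+1$.* The sum runs over its XOR components.

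Under $\nu$ the terms are independent, lie in $[0,1]$, and have total mean at least $P^{40}$. Thus $\Pr[S<B+2]\le e^{B+2}\,\mathbb Ee^{-S}\le e^{B+2-P^{40}/2}$. Apply (8) with $\Gamma=-S$, $\Lambda=d$ and $t=1$.

*(E2) For $u\in[u_{j+1},U]$, every lock in block $j$ has $|\lambda|\ge\log g$. At time $U$, the decoded signs in every cell have a sum of magnitude at least $2B$.*

Since $\sqrt{1-\beta^2}=1/\cosh(\lambda/2)$, Markov's inequality gives $\Pr_\nu[|\lambda|<\log g+1]\le2\sqrt g\,P^{-40}$. Apply (8) with $\Lambda=L$, using (2). Summing over all locks gives $O(L^3kg^{3/2}P^{-40})=O(1/P)$.

At time $U$ under $\nu$, all decoded signs equal the true secrets except with probability $O(LkgP^{-40})$. The secrets are independent and uniform. So the second assertion fails with probability $O(LkB/\sqrt g)+O(1/P)=O(1/P)$.

*(E3) For all $j\ge1$ and $u\le U$, $\mathbb E^\circ|W-\widetilde W|(F_j(a_{j-1}),b_j)\le e^{-B}$.*

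We have $|W-\widetilde W|\le e^P$ and $|\log W-\varepsilon\langle c,b\rangle|\le k\varepsilon^2\le\eta/2$. For uniform $b$, Hoeffding's inequality therefore gives

$$\mathbb E|W-\widetilde W|(c,b)\le2e^{P-P^3/8}.\tag{9}$$

Use Markov's inequality and (8), with $s=t=e^{-B}/2$ and $\Lambda=de^P$.

The last two conditions are needed only when there is a readout.

*(E4) For $u\le u_{M+1}$, every readout word has $\Psi:=\sum_{|S|\ge\alpha P/2}\prod_{t\in S}|\theta_t|\le e^{-U^2P}$.* Here $S$ ranges over subsets of that word's coordinates.

For $A\ge16$ we have $|\theta_t(u)|\le(2/\sqrt A)(|z_t|+1)$ throughout this interval. Hence $\mathbb E\sup_u\Psi\le2^P(4/\sqrt A)^{\alpha P/2}$. Choose the constant $A$ so that this is at most $e^{-2U^2P}$, and use Markov's inequality.

*(E5) For all $u\le U$, $\sum_a\nu_\theta(a_M=a)/\nu^\circ_\theta(a_M=a)\le e^P$.*

Under $\nu$, each ratio has mean one by the tower property. Apply (8) to the logarithm of the sum, with $s=P-1$, $t=1$ and $\Lambda=4d$. The probability at a single time is at most $2^\kappa e^{1-P}$.

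**Step 3: consequences for the cell bits.**

Assume (E1)–(E5). Let $b^*$ be the bits decoded at time $U$, and put $c_0^*=0$ and $c_j^*=F_j(a(b^*_{j-1}))$.

*Open blocks are pinned.* By (E2) and continuity, the decoded signs in block $j$ are constant on $[u_{j+1},U]$. Under $\nu^\circ_\theta$, each secret differs from its decoded sign independently, with probability at most $1/g$. So a cell bit differs from its value in $b^*$ with probability at most $\binom gBg^{-B}\le e^{-B}$.

*Sealed blocks look uniform.* Let $x_t$ be any coordinate of a lock satisfying (E1). Both $|\mathbb E^\circ\chi|$ and $|\mathbb E^\circ x_t\chi|$ are at most a product of all but one of the $|\beta_i|$. That product is at most $e^{1-S}\le e^{-B}$. Thus $(x_t,\chi)$ is within $e^{-B}$ in total variation of $x_t$ paired with an independent uniform sign.

**Step 4: the drift decouples.**

Let $m^*$ be the denoiser of the decoupled system with biases $c^*$ and readout coset $H_{a(b_M^*)}$. We claim that $m(\theta(u))-m^*(\theta(u))$ is negligible for all $u\le U$.

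*Case 1: $u\le u_{M+1}$.*

First consider the readout. Expand $e^{\langle\theta,x\rangle}=\prod_t\cosh\theta_t\,(1+x_t\tanh\theta_t)$ and use Lemma 3.3. On every coset, the normalized likelihood is within $\Psi$ of $1$, and the tilted mean of $x_t$ is $\tanh\theta_t+O(\Psi)$. By (E4), the claim holds for readout coordinates. The readout also has negligible effect on the posterior of the blocks.

For a block coordinate $t$, it follows that

$$m_t=\frac{\mathbb E^\circ[x_tw_F]}{\mathbb E^\circ[w_F]}+\text{negligible}.$$

Choose $j$ such that all earlier blocks are open and all later blocks are sealed. By Step 3 and independence, the following changes cost $O(de^{-B})$ in total variation. Fix $b_l=b_l^*$ for $l<j$. Make $b_l$ independent and uniform for $l>j$. Keep the joint law of $(x_t,b_j)$.

The factors of $w_F$ with $l<j$ are now constants. Integrate out the factors with $l>j$, starting from $l=M$. Each gives a constant, because the uniform average of $\widetilde W(c,\cdot)$ does not depend on $c\in\{\pm1\}^k$. Only $\widetilde W(c_j^*,b_j)$ remains, and it equals $1$ if $j=0$.

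For $j\ge1$, block $j-1$ equals $b^*_{j-1}$ with probability at least $1/2$, independently of block $j$. So (E3) gives $\mathbb E^\circ|W-\widetilde W|(c_j^*,b_j)\le2e^{-B}$. Therefore

$$m_t=\frac{\mathbb E^\circ[x_tW(c_j^*,b_j)]}{\mathbb E^\circ[W(c_j^*,b_j)]}+\text{negligible}.$$

Since $W$ is a product over cells, this ratio is exactly $m_t^*$ when $t$ lies in block $j$. Otherwise it is $\mathbb E^\circ x_t$. In that case the bit of the cell containing $t$ is nearly constant or nearly independent of $x_t$. So $m_t^*$ also differs negligibly from $\mathbb E^\circ x_t$.

*Case 2: $u\ge u_{M+1}$.*

All blocks are open. On the block coordinates, the density of $\nu_\theta$ relative to $\nu^\circ_\theta$ depends only on $a_M$. By (E5) it is at most $e^P$. With (7), this gives

$$(\mu_F)_\theta(b\ne b^*)\le2de^{P-B},\tag{10}$$

which is negligible. The decoupled posterior also gives negligible mass to $\{b\ne b^*\}$. Conditioned on $b=b^*$, the two posteriors coincide. This proves the claim.

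**Step 5: conclusion.**

The map $m^*$ is $P$-Lipschitz. Indeed, a biased cell has covariance at most $LI$ under every tilt, by (2), and a readout word has only $P$ coordinates.

Let $y^*$ solve (1) with $m^*$ from the same seed. Grönwall's inequality gives, for finite or infinite $N$,

$$\|y(U)-y^*(U)\|_2\le L^{O(1)}e^{-U^2P}e^{PU^2/2}\le e^{-P}.$$

By (2) and (E2), changing the decoded sign of one lock at time $U$ requires a squared displacement of at least $1/L$ in that lock's coordinates of $\theta$. A displacement of norm at most $U^2$ therefore changes at most $LU^4<B$ signs. It changes no cell bit.

In particular, $Uy^*(U)$ decodes to $b^*$. Hence $b^*$ satisfies recursion (4), so $b^*=b^\circ$ and $y^*=y^\circ$. This proves (a) and (b), and (10) proves (c). ∎

### A.5 Proofs of Theorems 2.4 and 2.5

**Items 1 and 2.** Item 2 is (7) at $\theta=0$. Without a readout, $\nu_\theta$ is a product of locks, so its covariance is at most $(L/4)I$ by (2). Since $(\mu_F)_\theta\le2\nu_\theta$, variances grow by a factor of at most two. This gives item 1.

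**Item 4.** By Proposition 3.4(a), it suffices to read one row with one query.

Every point in the support of a cell is a vertex of its convex hull, and the graph of a polytope is connected. So some edge joins two points with opposite cell bits. A large tilt exposing this edge makes the cell uniform on its endpoints, in the limit. Some known coordinate then equals the cell bit, up to a known sign.

Use this tilt on every cell of block $j$. Pin block $j-1$ to a point with address $a^\circ_{j-1}$, and set $\theta=0$ elsewhere. The later factors of $w_F$ integrate to constants. By (9), the chosen coordinate of cell $i$ has mean, up to its known sign,

$$\frac{\mathbb E[b_i\widetilde W(c_j,b)]}{\mathbb E[\widetilde W(c_j,b)]}=\varepsilon c_{j,i}+o(\varepsilon).$$

There are finitely many $F$, so one finite tilt approximates the limit well enough for all of them. The round-off is $o(\varepsilon)$. The signs of the answer reveal $c_j$.

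**Item 3, Step 1: a fresh row gives a uniform address.**

By Lemmas A.1 and 3.2,

$$\Big|\Pr[T_j^c=1]-\frac{1+\varepsilon c}2\Big|\le2gP^{-40}+U^4/d\le\varepsilon/4.$$

Call a cell *sensitive* if $T_j^{+1}\ne T_j^{-1}$ at its seed. Cells are sensitive independently, each with probability at least $\varepsilon/2$.

Let $\mathcal S$ be the event that every group in every block contains a sensitive cell. It fails with probability at most $(M+1)\kappa e^{-P/(2\kappa)}$. For a seed in $\mathcal S$, a uniform row $c_j$ makes $a_j^\circ$ exactly uniform.

The case $c=0$ shows that $a_0^\circ$ takes any given value with probability at most $((1+\varepsilon)/2)^\kappa\le2^{1-\kappa}$.

**Step 2: simulating the oracle with few rows.**

Put $\tau=Q^{-6}$. The simulator keeps a set of revealed rows.

Given a batch, it reveals every row $F_j(a)$ such that $\nu_\theta(a_{j-1}=a)\ge\tau$ for some query $\theta$ in the batch. It answers each query by the conditional expectation of $m(\theta)$ given all revealed rows, plus round-off. Training queries are batches of size one.

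To supply a sample, it draws $x\sim\nu$ and reveals the $M$ rows in $w_F(x)$. It accepts with probability $w_F(x)/2$, and repeats otherwise. This produces an exact sample of $\mu_F$ in at most four trials on average.

The expected number of revealed rows in each table is at most $Q/\tau+4Q\le2Q^7$. Given the simulated history, all unrevealed rows remain independent and uniform.

Changing a row $F_j(a)$ changes $w_F$ only on an event of $\nu_\theta$-probability $\pi_{j,a}=\nu_\theta(a_{j-1}=a)$. Since $w_F\in[1/2,2]$, each coordinate of $m(\theta)$ changes by at most $6\pi_{j,a}$.

A function of independent variables that changes by at most $\Delta_i$ with its $i$th variable has variance at most $\frac14\sum\Delta_i^2$ [19, Corollary 3.2]. The conditional variance of each coordinate is therefore at most

$$9\sum_{\text{unrevealed }(j,a)}\pi_{j,a}^2\le9M\tau.$$

Shifting the round-off distribution by $v$ changes it by at most $Q\|v\|_1/2$ in total variation. Couple the real and simulated runs until their answers first differ. They disagree with probability at most

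$$\tfrac32Q^2d\sqrt{M\tau}=o(1/P).$$

**Step 3: one lookup per round.**

Work in the simulation, with the solver's coins fixed. Suppose that the output after $M-1$ rounds determines a list of $O(1)$ addresses.

For $1\le j\le M$, let $E_j$ be the event that row $F_j(a^\circ_{j-1})$ is revealed before round $j$. Let $E_{M+1}$ be the event that $a_M^\circ$ is in the list.

Training is independent of $z$, so $\Pr[E_1]\le4Q^72^{-\kappa}$.

For $j\ge1$, condition on $z\in\mathcal S$, the history before round $j$, and the whole tables $F_1,\dots,F_{j-1}$. This determines $a^\circ_{j-1}$ and whether $E_j$ occurs. It also determines which rows of $F_{j+1}$ are revealed by the end of round $j$, or the list if $j=M$.

If $E_j$ does not occur, $c_j$ is still uniform. By Step 1, so is $a_j^\circ$. Hence

$$\Pr[\mathcal S\cap E_{j+1}\setminus E_j]\le2Q^72^{-\kappa}.$$

Since $\kappa=L^{p+1}$ and $\log Q=L^p$, summing over $j$ gives $\Pr[E_{M+1}]=o(1/P)$. By Step 2, the same holds in the real run.

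For Theorem 2.4, let the list contain only the last address decoded from $U^2\hat x$. By Proposition 3.4(b), the solver succeeds with probability $O(1/P)\le1/L$. ∎

**The RMSE bound of Theorem 2.5.**

Draw $X$ from the posterior $(\mu_F)_{Uy(U)}$. By Lemma A.1, the law of $(y(U),X)$ is at most twice that of $(Y_U,X)$. Together with Proposition 3.4(c), this shows that, except with probability $O(1/P)$,

$$\|x(z)-X\|_2\le2\sqrt d/U\le\gamma\sqrt d/2,\qquad a_M(X)=a_M^\circ.$$

Let $d_1\ge(1-1/L)d$ be the number of readout coordinates. Let $v$ and $X'$ be the readout parts of $\hat x$ and $X$. If the RMSE is at most $1-\gamma$, then

$$\|v-X'\|_2^2\le(1-\gamma/2)^2d\le(1-\gamma/2)d_1.$$

It follows that $v\ne0$ and $\langle v,X'\rangle\ge\|v\|_2\sqrt{\gamma d_1/2}$.

For $v\neq 0$, list every address having a readout that satisfies this last inequality. If there are $n$ such addresses, sum one such readout for each. Cauchy–Schwarz and Lemma 3.3 give

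$$n^2\gamma d_1/2\le nd_1+n^2\gamma d_1/4,$$

so $n\le4/\gamma$.

Thus, outside an event of probability $O(1/P)$, success places $a_M^\circ$ in a list of constant size determined by $\hat x$. Step 3 bounds the success probability by $O(1/P)\le1/L$. ∎
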